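\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Empirical measures in $\infty$-Wasserstein distance]{Sharp rates and limit laws for empirical measures in $\infty$-Wasserstein distance with vanishing and unbounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Liu and Lu bounded the $\infty$-Wasserstein distance between a measure on an interval and its empirical measure when the density is unbounded or has finitely many zeros. They left higher dimensions open. We find the optimal rates in every dimension, and the limit laws when the zeros are isolated. For $d\ge2$, isolated zeros of maximal order $k$ give the rate $n^{-1/(d+k)}$, with no logarithm, under an optimal integrability condition. A density that is only bounded below gives $n^{-1/(2d)}$, and no better in general. We also treat zero sets of positive dimension. For an arbitrary compactly supported measure, we determine the distance up to a factor $\log^2n$ in the sample size, and we show that this factor is optimal.
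\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be independent samples from a compactly supported probability measure $\nu$ on $\R^d$, and let
$$\nu_n=\frac1n\sum_{j=1}^n\delta_{X_j}$$
be their empirical measure. The $\infty$-Wasserstein distance between two probability measures is the least $s$ for which they have a coupling supported in $\{|x-y|\le s\}$. We study
$$\W:=W_\infty(\nu,\nu_n).$$
Our aim is to determine the size of $\W$, in all dimensions, when the density $\rho$ of $\nu$ may vanish and may blow up.

\subsection{Motivation and Related Work}

The quantity $\W$ is the semi-discrete form of the minimax matching length. It also sets the scale of the connectivity radius in the variational analysis of spectral clustering \cite{GS2}.

For the uniform measure on a cube, $\W$ has order $(\log n)^{3/4}n^{-1/2}$ if $d=2$ and $(\log n/n)^{1/d}$ if $d\ge3$. These results are due to Leighton and Shor \cite{LS} and to Shor and Yukich \cite{SY}. Garc\'ia Trillos and Slep\v{c}ev \cite{GS} extended them to connected Lipschitz domains and densities bounded above and below. Cheng, Otto, Palmieri and Wachtel \cite{COPW} recently identified the leading term of $\EE\W$ for the uniform measure on a square.

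The closest work to ours is by Liu, Liu and Lu \cite{LLL}, who took $d=1$. For $\rho\ge\lambda>0$ they proved $\PP(\W\ge r)\le2\exp(-2\lambda^2nr^2)$. For a possibly unbounded density with finitely many zeros, of maximal order $k$, they proved that
\begin{equation}\label{LLL}
\W\le C\Big(\frac{\log n}{n}\Big)^{\frac1{2(k+1)}}\quad\text{with probability }1-O(1/\log n).
\end{equation}
They proposed the extension to higher dimensions as a problem. On the line, $\W$ can be expressed through quantile functions, a method developed at length by Bobkov and Ledoux \cite{BL}.

For $d\ge2$ we know of no sharp rates without two-sided bounds on $\rho$. Some rates follow from the comparisons of $W_\infty$ with the distances $W_s$ of finite order in \cite{BJR,JR}. For example, $W_\infty^{d+s}\le CW_s^s$ when $\rho$ is bounded below on a connected Lipschitz domain. Combined with the moment bounds of \cite{FG}, the best choice of $s$ gives $n^{-1/(3d)+o(1)}$.

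\subsection{Main Results}

We call a bounded open set $D\subset\R^d$ a \emph{John domain} if there are $x_0\in D$, $L\ge1$ and $\kappa>0$ with the following property. Each $y\in D$ is joined to $x_0$ by an $L$-Lipschitz curve $\gamma:[0,1]\to D$ such that
\begin{equation}\label{john}
\gamma(0)=y,\qquad\gamma(1)=x_0,\qquad\dist(\gamma(s),\partial D)\ge2\kappa s.
\end{equation}
Bounded connected Lipschitz domains are John domains. For $d\ge2$ they remain so when finitely many points are removed. To see this, move radially out of small balls around those points, and continue in the Lipschitz domain obtained by deleting the closed balls.

Our first theorem assumes only integrability.

\begin{theorem}\label{T1}
Let $d\ge2$ and let $\nu$ have density $\rho$ on a John domain $D$. Let $0<p\le\infty$ and $1\le q\le\infty$, not both infinite, and put
$$a=d\Big(1+\frac1q+\frac2p\Big).$$
If $\rho\in L^q(D)$ and $1/\rho\in L^p(D)$, then for all $n\ge1$ and $r>0$,
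$$\PP(\W>r)\le C\exp(-cnr^a).$$
The constants depend only on $D,p,q$ and the two norms. Conversely, for every positive sequence $\ep_n\to0$ there is such a density with $\limsup_n\PP(\W\ge\ep_nn^{-1/a})>0$.
\end{theorem}

\begin{rem}
The hypothesis $\rho\ge\lambda$ of \cite{LLL} is the case $q=1$, $p=\infty$. Its optimal rate is therefore $n^{-1/(2d)}$. In particular, for $d\ge2$ the rates of \cite{GS} become false if the upper bound on $\rho$ is dropped.
\end{rem}

Next we prescribe the zeros. We delete them from the domain, so that they become part of its boundary.

\medskip\noindent
\textbf{Assumption (Z).} There are disjoint nonempty compact sets $Z_1,\dots,Z_N\subset\partial D$, real numbers $k_i>0$ and $\eta>0$ such that
$$c\dist(x,Z_i)^{k_i}\le\rho(x)\le C\dist(x,Z_i)^{k_i}\qquad\text{if }x\in D,\ \dist(x,Z_i)<\eta,$$
and $\rho\ge c>0$ on the rest of $D$.
\medskip

Put $k=\max_ik_i$, and let $M_i(r)$ be the least number of balls of radius $r$ that cover $Z_i$.

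\begin{theorem}\label{T2}
Let $d\ge2$, let $D$ be a John domain, and let $\rho\in L^q(D)$ satisfy (Z), where $1\le q<\infty$. Then for all $n\ge1$ and $r>0$,
\begin{equation}\label{up}
\PP(\W>r)\le C\sum_{i=1}^NM_i(r)\exp(-cnr^{d+k_i})+C\exp(-cnr^{d+d/q}).
\end{equation}
Moreover, there is $r_0>0$ such that for all $n\ge1$ and $r\le r_0$,
\begin{equation}\label{low}
\PP(\W>r)\ge c\min\Big\{1,\sum_{i=1}^NM_i(r)\exp(-Cnr^{d+k_i})\Big\}.
\end{equation}
\end{theorem}

If $q\ge d/k$, the last term of \eqref{up} is absorbed by the sum, so the two bounds agree up to constants. For $k\ge d$ this requires nothing beyond $\rho\in L^1$.

For isolated zeros we can identify the limit law. Given locally finite measures $\mu,\pi$ and a set $F\subset\R^d$, define
$$H_F(\mu,\pi)=\inf\{s\ge0:\ \mu(A)\le\pi(A^s)\text{ and }\pi(A)\le\mu(A^s)\text{ for all compact }A\subset F\},$$
where $A^s=\{x:\dist(x,A)\le s\}$. For probability measures $H_{\R^d}=W_\infty$ (Lemma \ref{strassen}). We use this identity to define $W_\infty$ for infinite measures.

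\begin{theorem}\label{T3}
Let $D\subset\R^d$ be a bounded connected Lipschitz domain, and let $x_1,\dots,x_N\in D$ be distinct. Suppose that $\rho$ is bounded away from zero on $D$ outside every neighborhood of these points, and that
$$\rho(x_i+z)/h_i(z)\to1\qquad\text{as }z\to0.$$
Here $h_i$ is continuous, positive off the origin, and positively homogeneous of degree $k_i>0$. Put $k=\max_ik_i$ and $I=\{i:k_i=k\}$. The following limits hold in distribution, with convergence of all moments.
\begin{enumerate}
\item[(a)] If $d\ge2$ and $\rho\in L^{\max(1,d/k)}(D)$, then
$$n^{\frac1{d+k}}\,\W\longrightarrow\max_{i\in I}W_\infty(h_i\,dz,\Pi_i),$$
where the $\Pi_i$ are independent Poisson processes on $\R^d$ with intensities $h_i\,dz$. The limit is almost surely finite and positive, and its law has unbounded support.
\item[(b)] If $d=1$, $F$ is the distribution function of $\nu$, and $\mathbb B$ is a standard Brownian bridge, then
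$$n^{\frac1{2(k+1)}}\,\W\longrightarrow\max_{i\in I}\,\chi_i\,|\mathbb B(F(x_i))|^{\frac1{k+1}},$$
where $\chi_i=(k_i+1)^{\frac1{k_i+1}}\big(h_i(1)^{-1/k_i}+h_i(-1)^{-1/k_i}\big)^{\frac{k_i}{k_i+1}}$.
\end{enumerate}
\end{theorem}

Our last theorem does not require a density. Let $S$ be the support of $\nu$. Call a pair of nonempty compact sets $A,B\subset S$ \emph{$t$-admissible} if
$$\nu\big(S\setminus(A\cup B)\big)\le t+\sqrt{t\min\{\nu(A),\nu(B)\}}.$$
Let $\omega_\nu(t)$ be the supremum of $\dist(A,B)$ over these pairs. Thus $\omega_\nu(1/n)$ is the width of the widest gap whose mass is within the sampling error of its lighter side.

\begin{theorem}\label{T4}
There are $c,C>0$, depending only on $d$, such that for every compactly supported probability measure $\nu$ on $\R^d$ and every $n\ge16$,
$$\PP\Big(\W\ge\omega_\nu\Big(\frac1n\Big)\Big)\ge c,\qquad
\PP\Big(\W>14\,\omega_\nu\Big(\frac{C\log^2n}{n}\Big)\Big)\le\frac1{n^2}.$$
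For $d\ge2$ the second assertion becomes false if $\log^2n$ is replaced by a sequence that is $o(\log^2n)$, whatever constant replaces $14$.
\end{theorem}

The upper bounds share one scheme. We divide $S$ into cells of size $r$ and write $\nu_n-\nu$ as the divergence of a flow between neighboring cells. The flow is linear in the sample, so its value on each edge is a sum of independent variables. If each value is small compared with the mass of the adjacent cells, then $\W\le14r$. We use two flows. One follows randomly perturbed John curves, so that a cell near a zero carries only mass that starts nearby. The other is obtained from electrical flows and requires only an isoperimetric inequality.

Theorem \ref{T2} gives the exact order of the mean.

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T2}, suppose that $q\ge d/k$. Then, as $n\to\infty$,
$$\EE\W\asymp\max_i\bigg(\frac{\log\big(2M_i(n^{-1/(d+k_i)})\big)}{n}\bigg)^{\frac1{d+k_i}}.$$
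For each $1\le q<d/k$ this fails for some $\rho\in L^q(D)$ satisfying (Z).
\end{corollary}

\subsection{Discussion}

Corollary \ref{C1} gives $n^{-1/(d+k)}$ for finitely many zeros. It gives $(\log n/n)^{1/(d+k)}$ for a density comparable to $\dist(x,\partial D)^k$. The logarithm thus counts the places at which the density vanishes.

For $d=1$, Theorem \ref{T3}(b) shows that the exponent in \eqref{LLL} is optimal and that the logarithm is unnecessary. Removing that logarithm is a routine use of the quantile method of \cite{BL}; the main contribution here concerns $d\ge2$. The exponent in \eqref{LLL} arises because a zero disconnects an interval, so that excess mass of order $n^{-1/2}$ must cross it. In higher dimensions this mass can go around an isolated zero. The one-dimensional exponent reappears when the zero set separates the domain; see Remark \ref{sep}.

Section 2 introduces the cells and constructs the two flows. Sections 3.1--3.4 prove the four theorems, and Section 3.5 proves the corollary.

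\section{Preliminaries and notations}

\subsection{Notations}

The letters $c,C$ denote positive constants, independent of $n$ and $r$, that may change from line to line. Balls $B(x,r)$ are open. When a domain $D$ is given, we write $\delta(x)=\dist(x,\partial D)$.

Fix $r>0$. Let $V$ be a maximal subset of $S$ with pairwise distances at least $2r$. Let $(Q_v)_{v\in V}$ be its Voronoi partition of $S$, with ties broken by a fixed order. Then
$$S\cap B(v,r)\subset Q_v\subset B(v,2r).$$
Put $m_v=\nu(Q_v)>0$, and for $U\subset V$ put $Q_U=\bigcup_{v\in U}Q_v$ and $m(U)=\nu(Q_U)$.

The \emph{cell graph} joins distinct $u,v\in V$ when $|u-v|\le5r$. Its degrees are at most some $\Delta=\Delta(d)\ge1$. Two points of $S$ at distance at most $r$ lie in equal or adjacent cells. Orient the edges arbitrarily. For $e=(u,v)$, put $m_e=m_u+m_v$ and $\nabla_ef=f(u)-f(v)$. Let $\partial U$ be the set of edges with exactly one endpoint in $U$.

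A ball of radius $s\ge r$ contains at most $C(s/r)^d$ vertices. Hence $w(x,v)=(1+|x-v|/r)^{-1}$ satisfies, for $b>d$, $s\ge r$ and $U\subset V$,
\begin{equation}\label{sums}
\sum_vw(x,v)^b\le C_b,\qquad\sum_{|v-x|\le s}w(x,v)^d\le C\log\frac{2s}r,\qquad\sum_{v\in U}w(x,v)^{d-1}\le C|U|^{1/d}.
\end{equation}

A \emph{routing} is a family of functions $K_e:V\to[-1,1]$, indexed by the edges, such that for every $f:V\to\R$,
\begin{equation}\label{routing}
f(v)-\sum_eK_e(v)\nabla_ef\quad\text{does not depend on }v.
\end{equation}
Given a routing, let $\sigma_e^2$ be the variance of $K_e$ under $m$, and put
$$J_e=\sum_vK_e(v)\big(\nu_n(Q_v)-m_v\big).$$
This is an average of $n$ independent centered variables, each bounded by $2$ and of variance $\sigma_e^2$. We call $e$ \emph{good} if $|J_e|\le m_e/(4\Delta)$ and $\nu_n(Q_x)\ge m_x/2$ at both endpoints $x$ of $e$. Otherwise $e$ is \emph{bad}. Bernstein's inequality gives, for $e=(u,v)$,
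\begin{equation}\label{bad}
\PP(e\text{ is bad})\le4\exp\big(-cn\min\{m_u,\,m_v,\,m_e^2/\sigma_e^2\}\big).
\end{equation}

\subsection{Useful lemmas}

As in \cite{LS,COPW}, we use the dual description of $W_\infty$.

\begin{lemma}[Strassen \cite{St}]\label{strassen}
For compactly supported probability measures $\mu,\pi$, one has $W_\infty(\mu,\pi)\le s$ if and only if $\mu(A)\le\pi(A^s)$ for every compact set $A$.
\end{lemma}

\begin{lemma}\label{gap}
There is an absolute constant $c>0$ such that $\PP(\W\ge\omega_\nu(1/n))\ge c$ for all $n\ge16$.
\end{lemma}

\begin{proof}
It suffices to prove $\PP(\W\ge\dist(A,B))\ge c$ for each disjoint $1/n$-admissible pair. Assume $\nu(A)\le\nu(B)$. The gap has mass at most $1/2$, so $u=\nu(S\setminus B)\le3/4$. Let $Y=n\nu_n(S\setminus B)$, which is binomial with parameters $n,u$.

If $\W<\dist(A,B)$, then Lemma \ref{strassen} gives $Y\ge n\nu(A^\ep)$ for small $\ep>0$. Since $A\subset S$, it follows that
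$$Y>0\qquad\text{and}\qquad Y\ge n\nu(A)\ge nu-1-\sqrt{nu}.$$
We have $\Var Y\ge nu/4$. If $nu$ exceeds a large absolute constant, the second inequality therefore fails with probability at least $c$, by the Berry--Esseen theorem. Otherwise the first fails with probability $(1-u)^n\ge e^{-2nu}\ge c$.
\end{proof}

The next lemma passes from flows to $W_\infty$. Moving mass through chains of Voronoi cells is also the method of \cite{JR}.

\begin{lemma}\label{cut}
Fix a routing. For a nonempty compact set $A\subset S$, let $U=\{v\in V:\dist(v,A)\le7r\}$. Then $A\subset Q_U\subset A^{9r}$, and
\begin{equation}\label{deficit}
\nu_n(A)-\nu(A^{14r})\le\sum_{e\text{ bad}}(|J_e|+m_e)-\frac1{4\Delta}\sum_{e\in\partial U}m_e.
\end{equation}
In particular, $\W\le14r$ if all edges are good.
\end{lemma}

\begin{proof}
The inclusions follow from $Q_v\subset B(v,2r)$. If $u\in U$ is adjacent to $v\notin U$, then $\dist(u,A)>2r$ and $\dist(v,A)\le12r$. Thus $Q_u\cap A=\emptyset$ and $Q_v\subset A^{14r}$. By \eqref{routing} with $f=1_U$, we also have $\nu_n(Q_U)-\nu(Q_U)\le\sum_{e\in\partial U}|J_e|$. Each vertex lies on at most $\Delta$ edges, so
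$$\nu_n(A)-\nu(A^{14r})\le\sum_{e\in\partial U}\Big(|J_e|-\frac{\nu_n(Q_u)+m_v}{\Delta}\Big),$$
where $u\in U$ and $v\notin U$ are the endpoints of $e$. A good edge contributes at most $-m_e/(4\Delta)$, and a bad edge at most $|J_e|$. This proves \eqref{deficit}. The last assertion follows from Lemma \ref{strassen}.
\end{proof}

Our first routing is a discrete form of the classical potential estimate on John domains. The perturbed curves, and the resulting restriction on the support of the kernel, appear in the proof of weighted Poincar\'e inequalities in \cite{DD}.

\begin{lemma}\label{cone}
Let $d\ge2$, let $D$ be a John domain, and suppose that $S=\overline D$ and $r\le1$.
\begin{enumerate}
\item For each $x\in S$, the set $D\cap B(x,r)$ contains a ball of radius $cr$ on which $\delta\ge cr$.
\item There is a routing such that, for either endpoint $x$ of any edge $e$,
$$|K_e(v)|\le C\,w(x,v)^{d-1}\,1_{\{|x-v|\le C_1(\delta(x)+r)\}}.$$
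\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take the curve \eqref{john} from a point of $D\cap B(x,r/2)$. The ball $B(\gamma(s),\kappa s)$ with $s=r/(2L+2\kappa)$ has the required properties.

For (2), fix $v\in V$ and take the curve from a point of $D\cap B(v,r)$. Let $\xi$ be uniform in the unit ball, put $\ell=\lceil(L+\kappa)/r\rceil\asymp1/r$, and define
$$Y_j=\gamma(j/\ell)+\kappa(j/\ell)\xi,\qquad0\le j\le\ell.$$
These points lie in $D$, and they satisfy $\delta(Y_j)\ge\kappa j/\ell$ and $|Y_{j+1}-Y_j|\le r$. Their cells form a walk that starts at $v$ and ends at the cell of $x_0+\kappa\xi$. Erase its loops, and let $K_e(v)$ be the expected signed number of crossings of $e$. Then $|K_e(v)|\le1$. The law of the final cell does not depend on $v$, so telescoping gives \eqref{routing}.

If the path uses $e$, then $Y_j\in B(x,2r)$ for some $j$. This forces $|x-v|\le(j+3)r$ and $\kappa j/\ell\le\delta(x)+2r$, which gives the restriction on $|x-v|$. For $j\ge1$ we have $\PP(Y_j\in B(x,2r))\le Cj^{-d}$. If $|x-v|\ge6r$, summing over $j\ge|x-v|/(2r)$ gives the bound $Cw(x,v)^{d-1}$. If $|x-v|<6r$, the bound $|K_e(v)|\le1$ suffices.
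\end{proof}

For this routing, define
$$T_x=\sum_{|v-x|\le C_1(\delta(x)+r)}m_v\,w(x,v)^d,\qquad x\in V.$$
Clearly $m_x\le T_x$. Since $2d-2\ge d$, we also have $\sigma_e^2\le CT_x$ for either endpoint $x$ of $e$. Hence \eqref{bad} gives, for some $c_1>0$,
\begin{equation}\label{Px}
\PP\big((u,v)\text{ is bad}\big)\le4(P_u+P_v),\qquad P_x:=\exp(-c_1nm_x^2/T_x).
\end{equation}

\begin{lemma}\label{young}
In the setting of Lemma \ref{cone}, let $\rho\in L^q$ with $1\le q<\infty$. There is a function $0<\theta(r)\le C\|\rho\|_q$, tending to $0$ as $r\to0$, such that for every $b>0$,
$$\sum_{x:\,m_x\ge b}P_x\le Ce^{-y/2}\qquad\text{whenever}\quad y:=\frac{c_1nb^2}{\theta(r)\,r^{d-d/q}}\ge1.$$
\end{lemma}

\begin{proof}
H\"older's inequality gives $m_v\le Cr^{d-d/q}(\int_{Q_v}\rho^q)^{1/q}$. By \eqref{sums} and Young's inequality, the symmetric kernel $w^d$ maps $\ell^{2q}(V)$ to $\ell^{4q}(V)$ with norm at most $C$. Therefore
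$$\|T\|_{\ell^{4q}}\le\theta(r)\,r^{d-d/q},\qquad\theta(r):=C\Big(\|\rho\|_q^q\,\sup_z\int_{B(z,2r)}\rho^q\Big)^{\frac1{2q}}.$$
This $\theta$ has the stated properties. Write $T_x=\tau_x\theta(r)r^{d-d/q}$, so that $\sum_x\tau_x^{4q}\le1$. If $m_x\ge b$ and $y\ge1$, then
$$P_x\le e^{-y/\tau_x}\le e^{-y/2}e^{-1/(2\tau_x)}\le Ce^{-y/2}\tau_x^{4q}.$$
Sum over $x$.
\end{proof}

The second routing exists on general graphs. Its construction adapts Nash's heat kernel argument \cite{Na}. Gradient flows obtained from a Poisson equation were used for matching in \cite{AST}, and mixtures of electrical flows were used for oblivious routing in \cite{GHRSS}.

\begin{lemma}\label{electric}
Consider a finite multigraph with edges $e_1,\dots,e_\ell$ and a positive probability measure $m$ on its vertex set $V$. Suppose that $\alpha_1,\dots,\alpha_\ell>0$ satisfy
\begin{equation}\label{iso}
\sqrt{\min\{m(U),m(U^c)\}}\le\sum_{e_j\in\partial U}\alpha_j\qquad\text{for all }U\subset V.
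\end{equation}
Then some routing satisfies $\sigma_{e_j}^2\le C\alpha_j^2\log(j+1)$ for all $j$, where $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume $|V|\ge2$. The graph is connected by \eqref{iso}. Given $\lambda_1,\dots,\lambda_\ell>0$, consider the form
$$\cE(f)=\sum_j\frac{\alpha_j^2}{\lambda_j}(\nabla_{e_j}f)^2$$
on $L^2(m)$. Let $0=\beta_0<\beta_1\le\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\phi_i$. Put $\Lambda_i=\sum_{j\ge i}\lambda_j$.

\smallskip
\textbf{\emph{Step 1:}} We show that $1/\beta_i\le C\Lambda_1/i$. Decomposing a function $g\ge0$ into its level sets and applying \eqref{iso} gives $(\Var_mg)^{1/2}\le\sum_j\alpha_j|\nabla_{e_j}g|$.

Let $f\ge0$ have mean $1$, let $s>0$, and put $g=(f-s)_+$. Write $e_j=(u_j,v_j)$ and $\Lambda(f)=\sum_j\lambda_j(f(u_j)+f(v_j))$. The edges with $\nabla_eg\ne0$ have total $\lambda$-weight at most $\Lambda(f)/s$. By Cauchy--Schwarz, $\Var_mg\le\Lambda(f)\cE(f)/s$. Since $f^2\le g^2+2sf$ and $g$ has mean at most $1$, we obtain
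\begin{equation}\label{nash}
\|f\|_{L^2(m)}^2-1\le\inf_{s>0}\Big(2s+\frac{\Lambda(f)\cE(f)}s\Big)=\sqrt{8\Lambda(f)\cE(f)}.
\end{equation}
Apply this to the heat kernel $f_x=\sum_{i\ge0}e^{-\tau\beta_i/2}\phi_i(x)\phi_i$, which is nonnegative and has mean $1$. With $\Psi(\tau)=\sum_{i\ge1}e^{-\tau\beta_i}$, we have
$$\sum_xm_x\|f_x\|^2=1+\Psi(\tau),\qquad\sum_xm_x\cE(f_x)=-\Psi'(\tau),\qquad\sum_xm_x\Lambda(f_x)=2\Lambda_1.$$
Averaging \eqref{nash} and using Cauchy--Schwarz yields $\Psi^2\le-16\Lambda_1\Psi'$. Hence $\Psi(\tau)\le16\Lambda_1/\tau$. The claim follows because $\Psi(1/\beta_i)\ge i/e$.

\smallskip
\textbf{\emph{Step 2:}} Suppose that $|V|\ge2i$. Contract $e_1,\dots,e_{i-1}$, add the masses of identified vertices, and delete loops. The new graph satisfies \eqref{iso}, and its total $\lambda$-weight is at most $\Lambda_i$. Its form is the restriction of $\cE$ to a subspace of codimension at most $i-1$. By the min--max principle, its $i$-th positive eigenvalue is at most $\beta_{2i-1}$. Step 1 therefore gives $1/\beta_{2i-1}\le C\Lambda_i/i$. Since the eigenvalues increase,
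\begin{equation}\label{trace}
\sum_{i\ge1}\frac1{\beta_i}\le C\sum_{i\ge1}\frac{\Lambda_i}i\le C\sum_j\lambda_j\log(j+1).
\end{equation}

\smallskip
\textbf{\emph{Step 3:}} Fix $o\in V$ and put
$$K_{e_j}(v)=\frac{\alpha_j^2}{\lambda_j}\sum_{i\ge1}\frac{\phi_i(v)-\phi_i(o)}{\beta_i}\,\nabla_{e_j}\phi_i.$$
Then $\sum_eK_e(v)\nabla_ef=f(v)-f(o)$, and $K_\cdot(v)$ is the unit electrical current from $v$ to $o$. It comes from a potential, so it is acyclic and carries at most $1$ on each edge. Thus $K$ is a routing. By orthonormality,
$$\sum_j\lambda_j\frac{\sigma_{e_j}^2}{\alpha_j^2}=\sum_{i\ge1}\frac{\cE(\phi_i)}{\beta_i^2}=\sum_{i\ge1}\frac1{\beta_i}.$$
Given a positive probability vector $(\pi_j)$, take $\lambda_j=\pi_j/\log(j+1)$. Then \eqref{trace} shows that
$$\min_K\sum_j\pi_j\frac{\sigma_{e_j}^2}{\alpha_j^2\log(j+1)}\le C.$$
By continuity this holds for all probability vectors. The routings form a compact convex set, and each $\sigma_{e_j}^2$ is convex and continuous on it. The minimax theorem completes the proof.
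\end{proof}

\section{Convergence of empirical measure}

For the upper bounds in Theorems \ref{T1} and \ref{T2}, it suffices to estimate $\PP(\W>14r)$ for $r$ below a fixed constant. The stated bounds then follow by changing constants, using monotonicity in $r$, the bound $\W\le\operatorname{diam}D$, and
\begin{equation}\label{doubling}
M_i(r)\le Cb^dM_i(br),\qquad b\ge1.
\end{equation}
Both upper bounds are also trivial, for large $C$, when one of the exponents in them is bounded.

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Here $S=\overline D$, and $|Q_v\cap D|\ge cr^d$ by Lemma \ref{cone}(1). For $p<\infty$, H\"older's inequality gives $|Q_v\cap D|^{p+1}\le m_v^p\int_{Q_v\cap D}\rho^{-p}$. Hence
\begin{equation}\label{negmom}
\sum_vm_v^{-p}\le Cr^{-d(p+1)}.
\end{equation}
In particular $m_v\ge cr^{d+d/p}$ for all $v$. This last bound also holds for $p=\infty$.

\smallskip
\textbf{\emph{Step 1:}} Suppose that $q<\infty$. Apply Lemma \ref{young} with $b=cr^{d+d/p}$, so that $y\ge cnr^a$. Together with \eqref{Px} and Lemma \ref{cut}, it gives $\PP(\W>14r)\le C\exp(-cnr^a)$.

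\smallskip
\textbf{\emph{Step 2:}} Suppose that $q=\infty$, so that $p<\infty$. Let $U\subset V$, and apply \eqref{routing} to $1_U$ with the routing of Lemma \ref{cone}. The constant in \eqref{routing} differs by at least $1/2$ from one of the values $0,1$. So for $U'=U$ or for $U'=U^c$ we have $\sum_{e\in\partial U}|K_e(v)|\ge1/2$ at every $v\in U'$. Summing over $U'$ and using \eqref{sums} gives $|U'|\le C|\partial U||U'|^{1/d}$. Since $m_v\le Cr^d$ and $d\ge2$,
$$\sqrt{m(U')}\le Cr^{d/2}|U'|^{1-1/d}\le Cr^{d/2}|\partial U|.$$
Thus \eqref{iso} holds with $\alpha_j=Cr^{d/2}$.

List the edges $e_j=(u_j,v_j)$ in increasing order of $b_j=\min\{m_{u_j},m_{v_j}\}$. By \eqref{negmom} and the degree bound, $b_j\ge cr^{d+d/p}j^{1/p}$. Lemma \ref{electric} provides a routing with $\sigma_{e_j}^2\le Cr^d\log(j+1)$. For this routing, the minimum in \eqref{bad} is at least $cr^aj^{1/p}$. By Lemma \ref{cut}, for $nr^a\ge1$,
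$$\PP(\W>14r)\le4\sum_{j\ge1}\exp(-cnr^aj^{1/p})\le C\exp(-cnr^a).$$

\smallskip
\textbf{\emph{Step 3:}} We prove the converse. Fix a ball $B_0$ with closure in $D$, and disjoint balls $B(y_j,2R_j)\subset B_0$ for $j\ge1$. Let $0<r_j<R_j$ satisfy $2^jr_j^d\le1$. Define
$$g=\begin{cases}(2^jr_j^d)^{-1/q}&\text{on }B(y_j,r_j),\\(2^jr_j^d)^{1/p}&\text{on }B(y_j,2r_j)\setminus B(y_j,r_j),\\1&\text{elsewhere in }D.\end{cases}$$
Then $g\in L^q$ and $1/g\in L^p$. Moreover, $\int g$ is bounded above and below independently of the radii $r_j$. Put $\rho=g/\int g$.

The sets $A=\overline B(y_j,r_j)$ and $B=\overline D\setminus B(y_j,2r_j)$ are at distance $r_j$. Each has mass at least $c2^{-j/q}r_j^{d-d/q}$, and the gap between them has mass at most $C2^{j/p}r_j^{d+d/p}$. The pair is therefore $1/n$-admissible for $n\le c_jr_j^{-a}$, where $c_j>0$ does not depend on the radii.

Choose $r_j$ so small that $n_j=\lfloor c_jr_j^{-a}\rfloor$ satisfies $n_j\ge16j$ and $\ep_{n_j}\le(c_j/2)^{1/a}$. Then $\ep_{n_j}n_j^{-1/a}\le r_j\le\omega_\nu(1/n_j)$, and Lemma \ref{gap} finishes the proof.
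\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
Use the routing of Lemma \ref{cone}. Fix $\eta'\le1$ sufficiently small compared with $\eta$, and let $r\le\eta'$. Call a vertex $x$ \emph{near $Z_i$} if $\dist(x,Z_i)\le\eta'$. Call it \emph{far} if it is near no $Z_i$.

\smallskip
\textbf{\emph{Step 1:}} Let $x$ be near $Z_i$, and put $s=\dist(x,Z_i)+r$. Recall that $Z_i\subset\partial D$. On the ball of Lemma \ref{cone}(1), the distance to $Z_i$ is at least $\max\{cr,s-2r\}\ge c's$. Also $\delta(x)+r\le s$, so every cell that contributes to $T_x$ lies within distance $Cs<\eta$ of $Z_i$. By (Z) and \eqref{sums},
\begin{equation}\label{near}
m_x\ge cr^ds^{k_i},\qquad T_x\le Cr^ds^{k_i}\log(2s/r).
\end{equation}
Consequently $m_x^2/T_x\ge cr^{d+k_i}(s/r)^{k_i/2}$. At most $C2^{jd}M_i(r)$ vertices satisfy $2^j\le s/r<2^{j+1}$. So for every integer $j_0\ge0$,
\begin{equation}\label{shells}
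\sum_{\substack{x\text{ near }Z_i\\ s\ge2^{j_0}r}}P_x\le CM_i(r)\sum_{j\ge j_0}2^{jd}\exp\big(-cnr^{d+k_i}2^{jk_i/2}\big).
\end{equation}
For $j_0=0$ and $nr^{d+k_i}\ge1$, the right side is at most $CM_i(r)\exp(-cnr^{d+k_i})$.

\smallskip
\textbf{\emph{Step 2:}} Let $r\le\eta'/2$. Far vertices then satisfy $m_x\ge cr^d$. By Lemma \ref{young},
\begin{equation}\label{far}
\sum_{x\text{ far}}P_x\le C\exp\big(-cnr^{d+d/q}/\theta(r)\big)
\end{equation}
whenever $nr^{d+d/q}/\theta(r)$ exceeds a constant. Since $\theta$ is bounded, \eqref{up} follows from \eqref{shells}, \eqref{far}, \eqref{Px} and Lemma \ref{cut}.

\smallskip
\textbf{\emph{Step 3:}} For the lower bound, fix $i$. By \eqref{doubling}, there are at least $cM_i(r)$ disjoint balls of radius $2r$ centered in $Z_i$. For small $r$, each has mass at most $Cr^{d+k_i}\le1/2$. Let $Y$ be the number of these balls that contain no sample point. Then $\EE Y\ge cM_i(r)\exp(-Cnr^{d+k_i})$.

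The inequality $(1-u-v)^n\le(1-u)^n(1-v)^n$, applied to the masses of two balls, gives $\EE Y^2\le\EE Y+(\EE Y)^2$. Hence
$$\PP(Y>0)\ge\frac{(\EE Y)^2}{\EE Y^2}\ge\frac12\min\{1,\EE Y\}.$$
The centers lie in $S$, so $Y>0$ implies $\W\ge2r$. Maximizing over $i$ proves \eqref{low}.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}[Proof of (a)]
Theorem \ref{T2} and the estimates in its proof apply to the John domain $D\setminus\{x_1,\dots,x_N\}$, with $Z_i=\{x_i\}$ and $q=\max(1,d/k)$. Put
$$s_n=n^{-\frac1{d+k}},\qquad\cB_{n,R}=\bigcup_{i\in I}\overline B(x_i,Rs_n),\qquad H_{n,R}=H_{\cB_{n,R}}(\nu,\nu_n).$$
Then $H_{n,R}\le\W$. By \eqref{up}, every moment of $\W/s_n$ is bounded in $n$. We first show that for each $\ep>0$,
\begin{equation}\label{local}
\lim_{R\to\infty}\limsup_{n\to\infty}\PP\big(\W>\max\{H_{n,R},14\ep s_n\}\big)=0.
\end{equation}

\smallskip
\textbf{\emph{Step 1:}} We control the bad edges at scale $r=\ep s_n$. Fix $\ep'>0$.

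For $i\notin I$ we have $nr^{d+k_i}\to\infty$, so \eqref{shells} with $j_0=0$ tends to zero. The sum \eqref{far} also tends to zero, since $nr^{d+d/q}\ge\ep^{d+k}$ and $\theta(r)\to0$. For $i\in I$ we have $nr^{d+k_i}=\ep^{d+k}$, so \eqref{shells} is small for large $j_0$, uniformly in $n$. Hence there is $R_1$ such that, for large $n$, all endpoints of bad edges lie in $\cB_{n,R_1}$ with probability at least $1-\ep'$.

The number of edges with both endpoints in $\cB_{n,R_1}$ is bounded in $n$. By \eqref{near}, each of them has $m_e+\sigma_e^2=O(1/n)$, and so $\EE|J_e|\le\sigma_e/\sqrt n=O(1/n)$. By Markov's inequality there is $\Theta$ such that, for large $n$,
\begin{equation}\label{event}
\sum_{e\text{ bad}}(|J_e|+m_e)\le\frac\Theta n
\end{equation}
with probability at least $1-2\ep'$.

\smallskip
\textbf{\emph{Step 2:}} We prove \eqref{local}. Use \eqref{near} and the bound $m_x\ge cr^d$ at far vertices. They give $R_2$ such that, for large $n$, every vertex outside $\cB_{n,R_2}$ has $m_x>4\Delta\Theta/n$. Fix $R\ge R_2+2\ep$. Since $d\ge2$, the set $S\setminus\cB_{n,R}$ is connected for large $n$.

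Assume \eqref{event}, and let $s>\max\{H_{n,R},14r\}$. Suppose that some compact $A\subset S$ satisfies $\nu_n(A)>\nu(A^s)$. Let $U$ be as in Lemma \ref{cut}. By \eqref{deficit}, every $e\in\partial U$ has $m_e\le4\Delta\Theta/n$, so both its endpoints lie in $\cB_{n,R_2}$. On the other hand, the cells that meet $S\setminus\cB_{n,R}$ span a connected subgraph, whose vertices lie outside $\cB_{n,R_2}$. These vertices therefore lie all in $U^c$ or all in $U$.

In the first case $A\subset Q_U\subset\cB_{n,R}$, which contradicts $s>H_{n,R}$. In the second case $S\setminus\cB_{n,R}\subset Q_U\subset A^s$, so $S\setminus A^s\subset\cB_{n,R}$. We have $\nu(S\setminus A^s)>1-\nu_n(A)$, so some compact $B\subset S\setminus A^s$ has $\nu(B)>1-\nu_n(A)$. The set $B^s$ is disjoint from $A$. Thus $\nu(B)>\nu_n(B^s)$, which again contradicts $s>H_{n,R}$.

No such $A$ exists, so $\W\le s$ by Lemma \ref{strassen}. This proves \eqref{local}.

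\smallskip
\textbf{\emph{Step 3:}} We pass to the limit in $H_{n,R}$. For $i\in I$, put $\mu_i=h_i\,dz$ and
$$\mu_{n,i}(A)=n\nu(x_i+s_nA),\qquad\pi_{n,i}(A)=n\nu_n(x_i+s_nA).$$
Fix $R>1$, $\tau>0$ and $0<\zeta<1$, and let $B_*=\overline B(0,R+\tau+2)$. The density $s_n^{-k}\rho(x_i+s_nz)$ of $\mu_{n,i}$ converges to $h_i$ uniformly on $B_*\setminus\{0\}$. The Poisson approximation of the binomial law then shows that the restrictions of $(\pi_{n,i})_{i\in I}$ to $B_*$ converge jointly in total variation to those of $(\Pi_i)_{i\in I}$. Couple them so that they agree with probability tending to one.

Let $A\subset\overline B(0,R+\tau+1)$ be nonempty and compact. Then $A^\zeta\setminus A$ contains an open ball of radius $\zeta/2$, next to a point of $A$ with maximal first coordinate. The $\mu_i$-mass of such a ball is bounded below independently of $A$. Hence, for large $n$ and all such $A$,
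\begin{equation}\label{compare}
\mu_{n,i}(A)\le\mu_i(A^\zeta),\qquad\mu_i(A)\le\mu_{n,i}(A^\zeta).
\end{equation}
For large $n$ the balls $x_i+s_nB_*$ are disjoint, so
$$\tau\wedge(H_{n,R}/s_n)=\tau\wedge\max_{i\in I}H_{\overline B(0,R)}(\mu_{n,i},\pi_{n,i}).$$
Put $G_R=\max_{i\in I}H_{\overline B(0,R)}(\mu_i,\Pi_i)$. On the coupling event, if $G_{R+1}<s<\tau$ and $A\subset\overline B(0,R)$ is compact, then \eqref{compare} gives
$$\mu_{n,i}(A)\le\mu_i(A^\zeta)\le\pi_{n,i}(A^{s+\zeta}),\qquad\pi_{n,i}(A)\le\mu_i(A^s)\le\mu_{n,i}(A^{s+\zeta}).$$
The same argument applies with $\mu_i$ and $\mu_{n,i}$ exchanged. We obtain
$$(\tau\wedge G_{R-1})-\zeta\le\tau\wedge(H_{n,R}/s_n)\le(\tau\wedge G_{R+1})+\zeta.$$

As $R\to\infty$, $G_R$ increases to $G=\max_{i\in I}W_\infty(\mu_i,\Pi_i)$. Use \eqref{local}, and let $n\to\infty$, then $R\to\infty$, and then $\ep,\zeta\to0$. This shows that $\tau\wedge(\W/s_n)$ converges in law to $\tau\wedge G$ for every $\tau$. The moment bounds imply that $G$ is finite almost surely, and that $\W/s_n\to G$ in law and in all moments.

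Finally, $G$ is at least the distance from the origin to the nearest point of $\Pi_i$, for any $i\in I$. This distance is almost surely positive, and it exceeds any given number with positive probability.
\end{proof}

\begin{proof}[Proof of (b)]
Write $X_j=F^{-1}(U_j)$ with $U_j$ uniform on $(0,1)$. Let $q_n$ be the empirical quantile function of the $U_j$. The monotone coupling is optimal on the line, so
$$\W=\sup_{0<u<1}|F^{-1}(q_n(u))-F^{-1}(u)|.$$
We use two classical facts \cite{SW}. The process $\sqrt n(q_n(u)-u)$ has versions that converge uniformly, almost surely, to $\mathbb B$. Its supremum norm has sub-Gaussian tails uniformly in $n$, by the Dvoretzky--Kiefer--Wolfowitz inequality.

Put $u_i=F(x_i)$, and define
$$\psi_i(\pm v)=\pm\big((k_i+1)v/h_i(\pm1)\big)^{1/(k_i+1)},\qquad v\ge0.$$
The function $F^{-1}$ is absolutely continuous, with derivative $1/\rho(F^{-1})$ almost everywhere. It is Lipschitz outside any neighborhood of the $u_i$. Near $u_i$, the ratio $(F^{-1})'(u_i+v)/\psi_i'(v)$ tends to $1$ as $v\to0$ outside a null set.

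Among intervals of a given length, the increment of $\psi_i$ is largest on one that contains $0$. H\"older's inequality, with its case of equality, therefore gives
\begin{equation}\label{psi}
\max_v|\psi_i(v+t)-\psi_i(v)|=\chi_i|t|^{1/(k_i+1)}.
\end{equation}
Fix a small $\zeta>0$. The points $u$ at distance at least $\zeta$ from all $u_i$ contribute $O(n^{-1/2})$ to $\W$. By \eqref{psi}, the points within $\zeta$ of $u_i$ contribute at most
$$(1+\ep(\zeta))\,\chi_i\,n^{-\frac1{2(k_i+1)}}\Big(\sup_{|u-u_i|\le\zeta}|\mathbb B(u)|+o(1)\Big)^{\frac1{k_i+1}},$$
where $\ep(\zeta)\to0$ as $\zeta\to0$. Letting $n\to\infty$ and then $\zeta\to0$ gives the upper bound for the limit. For the lower bound, fix $i\in I$ and take $u=u_i+v/\sqrt n$, where $v$ attains the maximum in \eqref{psi} for $t=\mathbb B(u_i)$.

Since $F^{-1}$ is H\"older continuous of order $1/(k+1)$, the sub-Gaussian bound gives $\PP(\W>r)\le C\exp(-cnr^{2(k+1)})$. Hence all moments converge.
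\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
The lower bound is Lemma \ref{gap}.

\smallskip
\textbf{\emph{Step 1:}} We prove the upper bound. Let $t\ge1/n$ and $r>\omega_\nu(t)$, and form the cell graph at scale $r$. If it has a single vertex, then $\W\le4r$. Otherwise, for each $v\in V$, the sets $\{v\}$ and $S\setminus B(v,r)$ are nonempty and do not form a $t$-admissible pair. Thus $m_v>t$, and there are at most $\Delta n$ edges.

Let $\emptyset\ne U\subsetneq V$ and $b=\sum_{e\in\partial U}m_e$. We claim that
$$b\ge\tfrac12\sqrt{t\min\{m(U),m(U^c)\}}.$$
If $b\ge m(U^c)/2$, this follows from $m(U^c)>t$. Otherwise put $A=\overline{Q_U}$ and $B=\{x\in S:\dist(x,A)\ge r\}$. The set $S\setminus(Q_U\cup B)$ is covered by cells outside $U$ that are adjacent to $U$, so its mass is at most $b$. In particular $\nu(B)>m(U^c)/2$. The pair $A,B$ is not $t$-admissible, and the claim follows.

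So \eqref{iso} holds with $\alpha_j=2m_{e_j}/\sqrt t$. Lemma \ref{electric} gives a routing with $\sigma_e^2\le Cm_e^2t^{-1}\log n$. By \eqref{bad} and Lemma \ref{cut},
$$\PP(\W>14r)\le4\Delta n\exp(-cnt/\log n).$$
Take $t=Cn^{-1}\log^2n$ with $C$ large, and let $r$ decrease to $\omega_\nu(t)$.

\smallskip
\textbf{\emph{Step 2:}} For optimality it suffices to construct examples in the plane. We use the recursive graphs of \cite{DGM}. Let $G_0$ be one edge between two terminals. To form $G_\ell$, take a triangle on two terminals and a middle vertex $z$, and replace each side by a copy of $G_{\ell-1}$. Give $z$ the weight $4^{\ell-1}$.

The graph $G_\ell$ is simple and planar, and it has $3^\ell$ edges. Its terminals are joined by $2^\ell$ edge-disjoint paths. Its other vertices have total weight $4^\ell-3^\ell$. At the end of the construction, give each of the two terminals weight $1$.

A vertex set $U$ that contains no terminal has weight at most $|\partial U|^2$. Indeed, if $z\in U$, then $|\partial U|\ge2\cdot2^{\ell-1}$. If $z\notin U$, apply induction to the three copies. The same bound holds if $U$ contains exactly one terminal, because then $|\partial U|\ge2^\ell$. Thus, for every $U$, one of $U,U^c$ has weight at most $|\partial U|^2$.

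A simple planar graph on $j$ vertices has a straight-line drawing without crossings on an integer grid of side $O(j)$ \cite{FPP}. Let $\Gamma$ be such a drawing of $G_\ell$. Its total length satisfies $|\Gamma|\le C9^\ell$. Put the weights as atoms at the vertices, and spread one further unit of mass uniformly along $\Gamma$. Divide by the total mass $\Sigma\asymp4^\ell$, and call the result $\nu$. We claim that
\begin{equation}\label{omegaex}
\omega_\nu(t)\le3|\Gamma|\sqrt{t\Sigma}\qquad\text{if }2\sqrt t<1/\Sigma.
\end{equation}

Let $A,B$ be a disjoint $t$-admissible pair. The gap has mass less than $1/\Sigma$, so it contains no vertex. Let $U$ be the set of vertices in $A$, and let $b$ be the number of edges that meet both $A$ and $B$. Then $b\ge\max\{1,|\partial U|\}$, and so $\min\{\nu(A),\nu(B)\}\le2b^2/\Sigma$. Each of the $b$ edges contains a segment of the gap of length at least $\dist(A,B)$. Therefore
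$$\frac{b\dist(A,B)}{\Sigma|\Gamma|}\le t+b\sqrt{2t/\Sigma}\le3b\sqrt{t/\Sigma},$$
which proves \eqref{omegaex}.

\smallskip
\textbf{\emph{Step 3:}} Take $n=10^{4\ell}$. For a vertex set $U$, let $A_U$ be the union of the closed half-edges at the vertices of $U$. Put
$$\Phi=\max_{|\partial U|=2^\ell}(\nu_n-\nu)(A_U).$$
First replace $\nu_n-\nu$ by $\xi=(\Pi-n\nu)/n$, where $\Pi$ is a Poisson process of intensity $n\nu$. We choose $U$ from the top level down, starting with exactly one terminal in $U$. If the terminals of a copy lie on the same side, put the whole copy on that side. If they are separated, put its middle vertex $z$ in $U$ exactly when $\xi(\{z\})>0$. In that case exactly two of the three subcopies have separated terminals. So there are $2^{\ell-j}$ separated copies of $G_j$, and $|\partial U|=2^\ell$.

The sides of the terminals of a copy are independent of $\xi$ at its middle vertex. For $j\ge1$, each separated copy of $G_j$ therefore contributes $\EE\,\xi(\{z\})_+\ge c2^j/\sqrt{\Sigma n}$ to $\EE\,\xi(A_U)$. The remaining vertices and the edge interiors contribute zero, again by independence. Hence $\EE\,\xi(A_U)\ge c\ell/\sqrt n$.

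Passing from $\Pi$ to a sample of size $n$ adds or deletes at most $\sqrt n$ points on average. Thus $\EE\Phi\ge(c\ell-1)/\sqrt n$. Changing one sample point changes $\Phi$ by at most $1/n$, so $\Var\Phi\le1/n$ by the Efron--Stein inequality. It follows that $\Phi\ge c\ell/\sqrt n$ with probability tending to one as $\ell\to\infty$.

Half-edges have half-integer endpoints and length at most $C3^\ell$. Disjoint half-edges are therefore at distance at least $c3^{-\ell}$. For $s<c3^{-\ell}$ this gives $\nu(A_U^s)-\nu(A_U)\le s|\partial U|/(\Sigma|\Gamma|)$. By Lemma \ref{strassen}, with probability tending to one,
$$\W\ge c\min\big\{3^{-\ell},\ \ell|\Gamma|\sqrt{\Sigma/n}\big\}.$$
By the choice of $n$, the second term is the smaller one for large $\ell$. Comparing with \eqref{omegaex}, we obtain
$$\W\ge c\,\frac{\log n}{\sqrt b}\,\omega_\nu(b/n)\qquad\text{for all }0<b\le\log^2n.$$
This proves the last assertion.
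\end{proof}

\subsection{Proof of Corollary \ref{C1}}

\begin{proof}
Put $s_i=n^{-1/(d+k_i)}$, $\ell_i=\log(2M_i(s_i))$, $r_i=s_i\ell_i^{1/(d+k_i)}$ and $r_*=\max_ir_i$. Then $2r_i\ge s_i$ and $r_*\to0$. For $u\ge2$, \eqref{up} gives
$$\PP(\W>ur_*)\le C\sum_i\exp\big(\ell_i(1-cu^{d+k_i})\big).$$
Since $\ell_i\ge\log2$, integrating over large $u$ yields $\EE\W\le Cr_*$.

For $0<\ep\le1$, \eqref{doubling} gives $M_i(\ep r_i)\ge M_i(2r_i)\ge ce^{\ell_i}/\ell_i$. If $\ep$ is a small constant, the exponential factor in \eqref{low} at $r=\ep r_i$ is at least $e^{-\ell_i/2}$. Hence $\PP(\W>\ep r_i)\ge c$ for each $i$, and $\EE\W\ge cr_*$.

Finally, let $1\le q<d/k$. Use Step 3 of the proof of Theorem \ref{T1} with $p=\infty$ and $\ep_n=1/\log(n+1)$, but take $g=\prod_i\dist(\cdot,Z_i)^{k_i}$ outside $B_0$. The resulting density lies in $L^q$ and satisfies (Z). Along a subsequence it has $\EE\W\ge cn^{-1/(d+d/q)}/\log n$. This is of larger order than $r_*$, since $r_*\le C(\log n/n)^{1/(d+k)}$.
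\end{proof}

\begin{rem}\label{sep}
A zero set that separates the domain is not covered by (Z), because John domains are connected. The model case can still be read off from our results. Let $d\ge2$, and let $\rho$ be proportional to $|x^{(1)}|^k$ on $(-1,1)^d$, where $x^{(1)}$ is the first coordinate. Then
$$\EE\W\asymp\max\Big\{n^{-\frac1{2(k+1)}},\ \Big(\frac{\log n}n\Big)^{\frac1{d+k}}\Big\}.$$
For the upper bound, follow \cite{LLL} and multiply $\nu$ by a constant on each half of the cube, so that the resulting measure $\widetilde\nu$ gives each half the same mass as $\nu_n$. Conditionally on these masses, Corollary \ref{C1} applies in each half, and bounds $\EE W_\infty(\widetilde\nu,\nu_n)$ by a multiple of the second term. The measures $\nu$ and $\widetilde\nu$ are products that differ only in the first factor, where their distribution functions are at mean uniform distance $O(n^{-1/2})$. H\"older continuity of the quantile function bounds $\EE W_\infty(\nu,\widetilde\nu)$ by a multiple of the first term. For the lower bound, the first term comes from Theorem \ref{T3}(b) applied to the first coordinate. The second comes from the empty balls in Step 3 of the proof of Theorem \ref{T2}.
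\end{rem}

\begin{thebibliography}{99}

\bibitem{AST} L.~Ambrosio, F.~Stra and D.~Trevisan, \emph{A PDE approach to a 2-dimensional matching problem}, Probab. Theory Related Fields \textbf{173} (2019), 433--477.

\bibitem{BL} S.~Bobkov and M.~Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc. \textbf{261} (2019), no.~1259.

\bibitem{BJR} G.~Bouchitt\'e, C.~Jimenez and M.~Rajesh, \emph{A new $L^\infty$ estimate in optimal mass transport}, Proc. Amer. Math. Soc. \textbf{135} (2007), 3525--3535.

\bibitem{COPW} X.~Cheng, F.~Otto, M.~Palmieri and A.~Wachtel, \emph{A geometrically linear approximation of min-max optimal matching}, arXiv:2609.08680 (2026).

\bibitem{DGM} S.~N. Dorogovtsev, A.~V. Goltsev and J.~F.~F. Mendes, \emph{Pseudofractal scale-free web}, Phys. Rev. E \textbf{65} (2002), 066122.

\bibitem{DD} I.~Drelichman and R.~G. Dur\'an, \emph{Improved Poincar\'e inequalities with weights}, J. Math. Anal. Appl. \textbf{347} (2008), 286--293.

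\bibitem{FG} N.~Fournier and A.~Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields \textbf{162} (2015), 707--738.

\bibitem{FPP} H.~de Fraysseix, J.~Pach and R.~Pollack, \emph{How to draw a planar graph on a grid}, Combinatorica \textbf{10} (1990), 41--51.

\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v{c}ev, \emph{On the rate of convergence of empirical measures in $\infty$-transportation distance}, Canad. J. Math. \textbf{67} (2015), 1358--1383.

\bibitem{GS2} N.~Garc\'ia Trillos and D.~Slep\v{c}ev, \emph{A variational approach to the consistency of spectral clustering}, Appl. Comput. Harmon. Anal. \textbf{45} (2018), 239--281.

\bibitem{GHRSS} G.~Goranci, M.~Henzinger, H.~R\"acke, S.~Sachdeva and A.~R. Sricharan, \emph{Electrical flows for polylogarithmic competitive oblivious routing}, Innovations in Theoretical Computer Science (ITCS), 2024.

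\bibitem{JR} H.~Jylh\"a and T.~Rajala, \emph{$L^\infty$ estimates in optimal mass transportation}, J. Funct. Anal. \textbf{270} (2016), 4297--4321.

\bibitem{LS} T.~Leighton and P.~Shor, \emph{Tight bounds for minimax grid matching with applications to the average case analysis of algorithms}, Combinatorica \textbf{9} (1989), 161--187.

\bibitem{LLL} A.~Liu, J.-G. Liu and Y.~Lu, \emph{On the rate of convergence of empirical measure in $\infty$-Wasserstein distance for unbounded density function}, Quart. Appl. Math. \textbf{77} (2019), 811--829; arXiv:1807.08365.

\bibitem{Na} J.~Nash, \emph{Continuity of solutions of parabolic and elliptic equations}, Amer. J. Math. \textbf{80} (1958), 931--954.

\bibitem{SY} P.~W. Shor and J.~E. Yukich, \emph{Minimax grid matching and empirical measures}, Ann. Probab. \textbf{19} (1991), 1338--1348.

\bibitem{SW} G.~R. Shorack and J.~A. Wellner, \emph{Empirical processes with applications to statistics}, Wiley, 1986.

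\bibitem{St} V.~Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. \textbf{36} (1965), 423--439.

\end{thebibliography}

\end{document}
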